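# Quadratic forms in inverses of shrinkage estimators of covariance: a short proof of the El Karoui–Kösters bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Karoui and Kösters showed that quadratic forms in the inverse of a shrunken sample covariance matrix concentrate around their mean, assuming only moment bounds on linear forms in the observations. Their proof rests on Burkholder's martingale inequality.

We prove the same bound from scratch in under a page, with an explicit constant and no martingales. After a suitable shift, the $k$-th moment of the statistic is exactly a variance. One test vector in a maximization problem then controls the influence of each observation.

We also recover, in one computation each, their invariance principles and their deterministic equivalents.

## 1 Introduction

When the number $p$ of variables is comparable to the number $n$ of observations, a sample covariance matrix $\mathcal S$ is usually regularized before it is inverted. One adds a positive definite matrix $A$ and works with $M=\mathcal S+A$. The resulting procedures are governed by forms such as $x'M^{-1}x$, as in the following examples.

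1. Classification: regularized discriminant analysis (Friedman (1989)) measures the separation of two classes by such a form.
2. Portfolio optimization: with a shrinkage estimator (Ledoit and Wolf (2004)), the estimated minimal risk is the reciprocal of such a form.
3. Ridge regression: the squared bias is of the type $x'M^{-1}BM^{-1}x$.

El Karoui and Kösters (2011), henceforth EK, study these forms for generalized elliptical data. Their main theorem, announced in their Subsection 2.2 and proved in their Subsubsection 3.3.1, bounds every central moment of $x'M^{-1}x$. The coordinates of an observation may be dependent, and nothing is assumed about quadratic forms in it. In this respect the theorem is not superseded by the finer approximations of Hachem et al. (2013), Chouard (2022), Louart (2026), Ma and Misiakiewicz (2026) or Stark and Dörnemann (2026), which rely on independent coordinates or on stronger concentration.

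The proof in EK expands the statistic in martingale differences, compares these with leave-one-out differences, and computes the latter by a rank-one update. The passage to higher moments is supplied by the inequality of Burkholder (1973). That inequality can be replaced by the elementary argument of Pinelis (1980, 2012), which gives the simplest alternative we know. It keeps the martingale and the comparison step, and adds a second-order Taylor expansion and a recursion on moments. Boucheron et al. (2005) obtain moment bounds without martingales, by developing modified $\varphi$-Sobolev inequalities.

Our proof needs none of these tools. We apply the variance inequality of Efron and Stein (1981), whose short proof is included, a single time, to a signed power of the statistic. Centering a signed power is the extrapolation device of Matoušek (1997) for Poincaré inequalities; see also Naor and Silberman (2011, Lemma 4.4) and Cattiaux et al. (2010). That argument normally ends with Hölder's inequality, which here would put moments of order $2k$ in the leading term, where EK have only fourth moments. Expanding around the leave-one-out value avoids the loss. The resulting inequality is of a known, Rosenthal, type. Our contribution is the route to it, which we have not seen elsewhere.

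Section 2 states the theorem and the ideas. Section 3 contains the proofs. **The proof of the main theorem is complete at the end of Subsection 3.2**, and the rest of that section treats the companion results of EK. Section 4 records two statistical consequences, and Section 5 concludes.

## 2 Strategy and statement of the main result

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^p$, and let $R_1,\dots,R_n$ be deterministic numbers. Fix $A\succeq t\,\mathrm{Id}$ with $t>0$, and put
$$
r_i=\frac{R_iX_i}{\sqrt n},\qquad M=A+\sum_{i=1}^n r_ir_i',\qquad M_i=M-r_ir_i'.
$$
We write $\mathbf E_i$ for integration over $X_i$ alone, and $\|Z\|_k=(\mathbf E|Z|^k)^{1/k}$.

### 2.1 A moment inequality

**Lemma 2.1.** *Let $k\ge2$. Let $W,W_1,\dots,W_n$ be bounded real functions of $X_1,\dots,X_n$, where $W_i$ does not involve $X_i$. Suppose that $\mathbf E_i(W-W_i)^2\le a_i$ for constants $a_i$. Put $V=\sum_i a_i$ and $L=\sum_i\mathbf E|W-W_i|^k$. Then*
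$$
\|W-\mathbf EW\|_k\le 4k\max\big(V^{1/2},L^{1/k}\big).
$$

### 2.2 The forms $x'M^{-1}x$ concentrate

Let $b_L(k;X_i)$ be any upper bound for $\mathbf E|X_i'v|^k$ over unit vectors $v$.

**Theorem 2.2 (El Karoui and Kösters).** *Let $\|x\|=1$ and $f=x'M^{-1}x$. For every real $k\ge2$,*
$$
\mathbf E|f-\mathbf Ef|^k\le\frac{(4k)^k}{t^{2k}}\left[\left(\sum_{i=1}^n\Big[\frac{R_i^4}{n^2}b_L(4;X_i)\wedge t^2\Big]\right)^{k/2}+\sum_{i=1}^n\Big[\frac{R_i^{2k}}{n^k}b_L(2k;X_i)\wedge t^k\Big]\right].
$$

EK state this with an unspecified constant $c_k$ in place of $(4k)^k$. They also assume $\mathbf EX_i=0$, which is not needed.

### 2.3 Heuristics for the mean

This subsection only motivates Theorem 3.3. Suppose the $X_i$ are centered with common covariance $\Sigma$. Put $\omega_i=R_i^2/n$ and $\tau=\operatorname{tr}(\Sigma M^{-1})$. We have
$$
r_ir_i'M^{-1}=\frac{r_ir_i'M_i^{-1}}{1+r_i'M_i^{-1}r_i}.
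$$
If quadratic forms in $X_i$ concentrate, the denominator is close to $1+\omega_i\tau$. So $M^{-1}$ should act like $T^{-1}$, where
$$
T=A+\gamma\Sigma,\qquad \gamma=\sum_i\frac{\omega_i}{1+\omega_i\tau}. \tag{1}
$$
Moving $A$ in a direction $B$ then suggests that $M^{-1}BM^{-1}$ acts like $T^{-1}(B+\xi\Sigma)T^{-1}$, where
$$
\xi=\operatorname{tr}(\Sigma M^{-1}BM^{-1})\sum_i\frac{\omega_i^2}{(1+\omega_i\tau)^2}. \tag{2}
$$
These are the quantities $\gamma(A)$ and $\xi(A,B)$ of EK.

## 3 Results and proofs

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A prime is a transpose, without conjugation. The letter $K$ denotes a numerical constant that may change from line to line, and $0^0=1$.

### 3.1 Higher moments as variances

We first recall the standard proof of the Efron–Stein inequality. By independence, the $\mathbf E_i$ are commuting orthogonal projections in $L^2$, with product $\mathbf E$. Two commuting orthogonal projections $P,Q$ satisfy
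$$
(I-P)+(I-Q)-(I-PQ)=(I-P)(I-Q)\succeq0.
$$
Hence $I-\mathbf E\preceq\sum_i(I-\mathbf E_i)$. So for real or complex $Z,Z_i\in L^2$, with $Z_i$ not involving $X_i$,
$$
\operatorname{var}Z\le\sum_i\|Z-\mathbf E_iZ\|_2^2\le\sum_i\mathbf E|Z-Z_i|^2. \tag{3}
$$

*Proof of Lemma 2.1.* Let $\psi(s)=s|s|^{k/2-1}$. By the mean value theorem,
$$
\big(\psi(a+d)-\psi(a)\big)^2\le\tfrac{k^2}4(|a|+|d|)^{k-2}d^2\le k^2|a|^{k-2}d^2+\tfrac14|kd|^k. \tag{4}
$$
For the second inequality, note that $|a|+|d|$ is at most $k|d|$ or at most $\frac k{k-1}|a|$, and that $(\frac k{k-1})^{k-2}\le e$.

By the intermediate value theorem, $\mathbf E\psi(W-m)=0$ for some real $m$. Subtracting $m$ from $W$ and from every $W_i$, we may assume $m=0$. Then $N=\|W\|_k$ satisfies
$$
N^k=\operatorname{var}\psi(W).
$$
Since $\|W-\mathbf EW\|_k\le2N$, we are done if $N\le kL^{1/k}$. Otherwise $\|W_i\|_k\le N+L^{1/k}\le(1+1/k)N$, so $\mathbf E|W_i|^{k-2}\le eN^{k-2}$. Apply (3) to $\psi(W)$ and $\psi(W_i)$, use (4) with $a=W_i$, and integrate first over $X_i$:
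$$
N^k\le k^2\sum_ia_i\,\mathbf E|W_i|^{k-2}+\tfrac14k^kL\le ek^2VN^{k-2}+\tfrac14N^k.
$$
Thus $N^2\le\frac{4e}3k^2V\le4k^2V$. ∎

### 3.2 On the form $x'M^{-1}x$

*Proof of Theorem 2.2.* Put $f_i=x'M_i^{-1}x$. Completing the square gives
$$
f=\max_w\,(2x'w-w'Mw),
$$
and likewise for $f_i$. Since $M\succeq M_i\succeq t\,\mathrm{Id}$, we get $0\le f\le f_i\le1/t$. The choice $w=M_i^{-1}x$ gives $f\ge f_i-(r_i'w)^2$. Therefore
$$
0\le f_i-f\le(r_i'w)^2\wedge t^{-1}.
$$
This $w$ does not involve $X_i$, and $\|w\|\le1/t$. So for $j=2$ and $j=k$,
$$
\mathbf E_i|f-f_i|^j\le\frac1{t^{2j}}\Big[\frac{R_i^{2j}}{n^j}b_L(2j;X_i)\wedge t^j\Big].
$$
Lemma 2.1 with $W=f$ and $W_i=f_i$ now gives the theorem. ∎

Testing with the leave-one-out optimizer is a familiar step in stability arguments (see e.g. Bousquet and Elisseeff (2002)). Using $t\|w\|^2\le f_i\le x'A^{-1}x$ in the proof multiplies the bound by $(t\,x'A^{-1}x)^k\le1$, a refinement also noted by EK. For $0<k<2$ the bound holds with constant $1$, by (3) and Jensen's inequality.

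### 3.3 Setup for the companion results

For the rest of Section 3, $X_i$ has mean $0$, covariance $\Sigma_i$ and finite fourth moments. Let $b_{Q_2}(2;X_i)$ bound $\operatorname{var}(X_i'CX_i)$ for all $0\preceq C\preceq\mathrm{Id}$. As in EK, we take $b_L(2;X_i)\le b_L(4;X_i)^{1/2}$. With $\omega_i=R_i^2/n$, put
$$
\sigma_i^2=\frac{\omega_i}tb_L(2;X_i),\qquad\lambda_i=\frac{\omega_i}t\,b_L(4;X_i)^{1/2},\qquad\varepsilon_i=\frac{\omega_i}t\,b_{Q_2}(2;X_i)^{1/2}.
$$
In particular $\omega_i\|\Sigma_i\|/t\le\sigma_i^2\le\lambda_i$.

Let $B$ be real symmetric with $-A\preceq B\preceq A$. By linearity, a general symmetric $B$ is covered after dividing it by $\|A^{-1/2}BA^{-1/2}\|\le\|B\|/t$.

EK treat $M^{-1}BM^{-1}$ by differentiating their identities and estimating each new term. We differentiate only the final estimates, by Cauchy's formula, as Louart (2026, Section 3.4) does for deterministic equivalents. This requires bounds for complex matrices.

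**Lemma 3.1.** *Let $H$ be complex symmetric with $\operatorname{Re}H\succeq C/2$, where $C\succeq t\,\mathrm{Id}$ is real. Then $H$ is invertible and $\operatorname{Re}H^{-1}\succeq0$. If $a,b$ are real vectors with $a'C^{-1}a\le1$ and $b'C^{-1}b\le1$, then*
$$
\|H^{-1}\|\le2/t,\qquad\|H^{-1}a\|\le2/\sqrt t,\qquad|a'H^{-1}b|\le2.
$$
*When $H=C$, each $2$ may be replaced by $1$.*

*Proof.* The matrix $J=C^{-1/2}HC^{-1/2}$ satisfies $\|Jw\|\|w\|\ge\operatorname{Re}w^*Jw\ge\|w\|^2/2$. So $\|J^{-1}\|\le2$, which gives the three bounds. If $H=C$, then $J=\mathrm{Id}$. Finally, $\operatorname{Re}H^{-1}=H^{-1}(\operatorname{Re}H)(H^{-1})^*$. ∎

For $|z|\le1/2$, the lemma applies, with $C=M$ and $C=M_i$ respectively, to
$$
G=(M+zB)^{-1},\qquad G_i=(M_i+zB)^{-1}.
$$
Hence $q_i=r_i'G_ir_i$ and $d_i=\mathbf E_iq_i=\omega_i\operatorname{tr}(\Sigma_iG_i)$ lie in the closed right half-plane. The function $\theta(q)=1/(1+q)$ maps this half-plane into the closed disc with diameter $[0,1]$, and satisfies there
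$$
|\theta(q)-\theta(d)|\le1\wedge|q-d|. \tag{5}
$$
The rank-one update formula reads
$$
G=G_i-\theta(q_i)G_ir_ir_i'G_i,\qquad Gr_i=\theta(q_i)G_ir_i. \tag{6}
$$
If $w\in\mathbb C^p$ does not involve $X_i$, then
$$
\mathbf E_i|r_i'w|^2\le\sigma_i^2\,t\|w\|^2,\qquad\mathbf E_i|r_i'w|^4\le K\lambda_i^2\,t^2\|w\|^4,\qquad\mathbf E_i|q_i-d_i|^2\le K\varepsilon_i^2. \tag{7}
$$
To see this, split $w$ and $G_i$ into real and imaginary parts, and split the two resulting symmetric matrices into positive and negative parts. For real $w$ and $z=0$, no splitting is needed and $K=1$.

Every random function $F(z)$ to be differentiated below is holomorphic for $|z|<1$ and bounded by $2$ for $|z|\le1/2$. Thus
$$
\partial_zF(0)=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}\frac{F(z)}{z^2}\,dz. \tag{8}
$$
Consider two such functions $F,\widetilde F$. By Fubini's theorem and Minkowski's inequality, a uniform bound on $|\mathbf EF-\mathbf E\widetilde F|$, or on $\|F-\mathbf E\widetilde F\|_j$ with $j\geq 1$, passes to their derivatives at $0$ at the cost of a factor $2$.

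### 3.4 On invariance, and forms involving the sample mean

EK examine six forms one after another. All six come from one bilinear form, which is essentially that of the linearized resolvent used for instance by Knowles and Yin (2017). Take deterministic $(x,\alpha),(y,\beta)\in\mathbb R^p\times\mathbb R^n$ with
$$
x'A^{-1}x+\|\alpha\|^2\le1,\qquad y'A^{-1}y+\|\beta\|^2\le1.
$$
Put
$$
u=x+\sum_j\alpha_jr_j,\qquad v=y+\sum_j\beta_jr_j,\qquad s_i=(|\alpha_i|+|\beta_i|)\sigma_i+\lambda_i.
$$

**Theorem 3.2.** *Let $\Phi$ be either $u'M^{-1}v$ or $u'M^{-1}BM^{-1}v$. Then*
$$
\operatorname{var}\Phi\le K\sum_i\big[(|\alpha_i\beta_i|\varepsilon_i+s_i)^2\wedge1\big].
$$
*If $Y_1,\dots,Y_n$ is another sample as in Subsection 3.3, with the same covariances $\Sigma_i$, then*
$$
|\mathbf E\Phi(X)-\mathbf E\Phi(Y)|\le K\sum_i\big[U_i(X)+U_i(Y)\big],
$$
*where*
$$
U_i=\big[\varepsilon_i(|\alpha_i\beta_i|+s_i)\big]\wedge\big[(|\alpha_i|+\sigma_i)(|\beta_i|+\sigma_i)\big]
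$$
*is computed from the sample indicated. For $\Phi=u'M^{-1}v$, the second bound holds with $K=1$.*

*Proof.* The two forms are the value at $0$ of $\phi(z)=u'Gv$ and minus its derivative there. By (8), it suffices to treat $\phi(z)$ for $|z|\le1/2$.

By Cauchy–Schwarz, $(w'u)^2\le w'Aw+\sum_j(w'r_j)^2=w'Mw$ for every real $w$. Hence $u'M^{-1}u\le1$. The same holds for $v$, and, with $M_i$ in place of $M$, for $u_i=u-\alpha_ir_i$ and $v_i=v-\beta_ir_i$. By Lemma 3.1, $\phi$ and $\phi_i=u_i'G_iv_i$ are bounded by $2$, and $G_iu_i$ and $G_iv_i$ have norm at most $2/\sqrt t$.

Write $g=r_i'G_iu_i$ and $h=r_i'G_iv_i$. By (6),
$$
\phi-\phi_i=\alpha_ih+\beta_ig+\alpha_i\beta_iq_i-\frac{(g+\alpha_iq_i)(h+\beta_iq_i)}{1+q_i}.
$$
This simplifies to the updating identity of recursive least squares:
$$
\phi=\phi_i+\alpha_i\beta_i-\theta(q_i)P_i,\qquad P_i=(\alpha_i-g)(\beta_i-h). \tag{9}
$$
From (7) and Cauchy–Schwarz, with $K=1$ when $z=0$,
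$$
\big(\mathbf E_i|P_i-\alpha_i\beta_i|^2\big)^{1/2}\le Ks_i,\qquad\mathbf E_i|P_i|\le K(|\alpha_i|+\sigma_i)(|\beta_i|+\sigma_i). \tag{10}
$$

• **Variance.** The variable $Z_i=\phi_i+\alpha_i\beta_i(1-\theta(d_i))$ does not involve $X_i$, and $|\phi-Z_i|\le5$. By (5) and (9),
$$
|\phi-Z_i|\le|P_i-\alpha_i\beta_i|+|\alpha_i\beta_i|\,|q_i-d_i|.
$$
Now apply (3), (7) and (10).

• **Lindeberg step.** Here we follow EK. By (5), (7), (9) and (10),
$$
\Big|\mathbf E_i\phi-\big[\phi_i+\alpha_i\beta_i-\theta(d_i)\mathbf E_iP_i\big]\Big|\le\mathbf E_i\big[|P_i|\,(1\wedge|q_i-d_i|)\big]\le KU_i,
$$
with $K=1$ when $z=0$. This holds whatever the values of the other observations. The bracket on the left depends on the law of $X_i$ only through its mean and covariance. Take the two samples independent and replace $X_i$ by $Y_i$, one index at a time. Step $i$ changes $\mathbf E\phi$ by at most $K[U_i(X)+U_i(Y)]$. ∎

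Up to numerical factors, the $i$-th summands in the theorem are bounded as follows.

| The two pairs | Variance | Difference of means |
|---|---|---|
| $(x,0),(x,0)$ | $\lambda_i^2\wedge1$ | $(\varepsilon_i\lambda_i)\wedge\sigma_i^2$ |
| $(0,\alpha),(x,0)$ | $(\alpha_i^2\sigma_i^2+\lambda_i^2)\wedge1$ | $(\varepsilon_i\wedge1)(\lvert\alpha_i\rvert\sigma_i+\lambda_i)$ |
| $(0,\alpha),(0,\alpha)$ | $(\alpha_i^4\varepsilon_i^2+\alpha_i^2\sigma_i^2+\lambda_i^2)\wedge1$ | $[\varepsilon_i(\alpha_i^2+\lambda_i)]\wedge(\alpha_i^2+\sigma_i^2)$ |

After rescaling $x$ and $B$, these give the eight remaining theorems of Subsections 3.3 and 3.4 of EK.

### 3.5 Justifying the heuristics

The next proof uses the resolvent computation of Silverstein (1995), as EK do. We apply it directly to the given sample, without passing through Gaussian data.

**Theorem 3.3.** *Suppose that $\Sigma_i=\Sigma$ for all $i$ and that $x'A^{-1}x\le1$. Put $\eta_i=1\wedge(\varepsilon_i+\sqrt n\,\lambda_i)$ and $\rho=\sum_i\lambda_i\eta_i$. With $T$ and $\xi$ as in (1) and (2),*
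$$
\mathbf E\big|x'T^{-1}x-\mathbf E(x'M^{-1}x)\big|\le K\rho,
$$
$$
\mathbf E\big|x'T^{-1}(B+\xi\Sigma)T^{-1}x-\mathbf E(x'M^{-1}BM^{-1}x)\big|\le K\rho.
$$

*Proof.* For $|z|\le1/2$, let $\tau=\operatorname{tr}(\Sigma G)$ and $\theta_i=\theta(\omega_i\mathbf E\tau)$, and put
$$
T_z=A+zB+\sum_i\omega_i\theta(\omega_i\tau)\Sigma,\qquad H=A+zB+\sum_i\omega_i\theta_i\Sigma.
$$
Since $\operatorname{Re}\tau\ge0$, Lemma 3.1 applies to both matrices with $C=A$. At $z=0$ we have $T_z=T$ and $\partial_zT_z=B+\xi\Sigma$. By (8), both claims therefore follow from
$$
\mathbf E\big|x'T_z^{-1}x-\mathbf E(x'Gx)\big|\le K\rho. \tag{11}
$$

Each $G-G_j$ has rank at most one and norm at most $4/t$. So removing one observation changes $\tau$ by at most $4\|\Sigma\|/t$. This gives $|d_i-\omega_i\tau|\le4\lambda_i$ and, by (3), $\omega_i\|\tau-\mathbf E\tau\|_2\le4\sqrt n\,\lambda_i$. With (5) and (7), we obtain
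$$
\|\theta(q_i)-\theta_i\|_2+\|\theta(\omega_i\tau)-\theta_i\|_2\le K\eta_i. \tag{12}
$$
The vector $w=H^{-1}x$ is deterministic, and $\|w\|\le2/\sqrt t$. Since $x'w-x'T_z^{-1}x=w'(T_z-H)T_z^{-1}x$, (12) gives
$$
\mathbf E|x'w-x'T_z^{-1}x|\le K\rho.
$$

Next, $x'Gx-x'w=\sum_iw'(\omega_i\theta_i\Sigma-r_ir_i')Gx$. Using (6) and $\mathbf E_i(r_ir_i')=\omega_i\Sigma$, we find
$$
\mathbf E(x'Gx)-x'w=\sum_i\mathbf E\big[(\theta_i-\theta(q_i))(r_i'w)(r_i'G_ix)\big]+\sum_i\omega_i\theta_i\,\mathbf E\big[w'\Sigma(G-G_i)x\big].
$$
In the first sum, term $i$ has modulus at most $K\lambda_i\eta_i$, by Hölder's inequality, (7) and (12). In the second sum, term $i$ has modulus at most $8\lambda_i$, by Lemma 3.1. By (6) and (7), its modulus is also at most
$$
\omega_i\,\mathbf E\big[|r_i'G_i\Sigma w|\,|r_i'G_ix|\big]\le8\lambda_i^2.
$$
Since $\lambda_i\wedge\lambda_i^2\le\lambda_i\eta_i$, (11) follows. ∎

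For Gaussian data we may take $b_L(4;X_i)=3\|\Sigma\|^2$ and $b_{Q_2}(2;X_i)=2p\|\Sigma\|^2$. With $t$ fixed and $p/n$ bounded, this gives
$$
\rho=O\left(\|\Sigma\|\sum_i\Big[\frac{R_i^2}n\wedge\frac{R_i^4\|\Sigma\|}{n^{3/2}}\Big]\right).
$$
The two propositions of Subsection 3.5 of EK assume that this expression, multiplied by $\|B\|$ for the second one, tends to $0$. Both propositions follow. Their further hypothesis $\|\Sigma\|\sum_iR_i^2/n=O(1)$ is not needed.

## 4 Statistical consequences

### 4.1 Elliptical data with two moments

Suppose the $R_i$ are i.i.d. copies of a square-integrable variable $R$, independent of the $X_i$. In the setting of Theorem 3.3, fix $t$, and let $b_L(4;X_i)$ and $b_{Q_2}(2;X_i)/n$ be uniformly bounded. Dominated convergence gives
$$
\mathbf E\rho=O\big(\mathbf E[R^2(1\wedge R^2/\sqrt n)]\big)\to0.
$$
Also $\sum_i(\lambda_i^2\wedge1)\le\rho$. Applying Theorems 3.2 and 3.3 conditionally on the $R_i$, we conclude that
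$$
x'M^{-1}x-x'(A+\gamma\Sigma)^{-1}x\to0\quad\text{in }L^1.
$$
The factor $\gamma$ is nonlinear in the $R_i^2$. This is the geometric sensitivity that EK emphasize.

### 4.2 Grouped observations

Subsection 3.2 does not use the fact that $r_ir_i'$ has rank one. Let $M=A+\sum_iQ_i$ with independent $Q_i\succeq0$, as happens when observations are dependent within groups and independent across groups. The same test vector gives
$$
0\le f_i-f\le(w'Q_iw)\wedge t^{-1}.
$$
So Theorem 2.2 holds with $R_i^{2j}b_L(2j;X_i)/n^j$ replaced by $\sup_{\|v\|=1}\mathbf E(v'Q_iv)^j$, for $j=2$ and $j=k$.

## 5 Conclusion

The concentration theorem of EK follows from one variance inequality, the mean value theorem and one test vector. Concentration of quadratic forms in the data enters only in the companion results. Those results use known techniques, and their proofs become short once all the forms are treated together and differentiation is left to the last step. We have not revisited the examples, explicit Gaussian computations, refined rates or appendix of EK.
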